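\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}

\begin{document}
\title{\bf Longest Runs and Periods of DCA with a Prescribed Generalized Polyhedral Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Huong, Huyen, and Yen proved that DCA with fixed selections is eventually periodic when one side of the DC program is generalized polyhedral. Their counting argument bounds both the number of descent steps and the period by the number $s$ of distinct subdifferentials, or cells, of a generalized polyhedral function. We prescribe this function, assume that its cells have dimension at least two modulo lineality in the maximal case, and let the other component and the selections vary. If the function is sublinear, the largest number of descent steps is exactly $s$. If its cells contain lines, the possible periods are exactly $1,\dots,s$. If its cells are simplices, the possible periods are exactly $1,\dots,s-v$, where $v$ counts the vertices. Moreover, on every polytope there is a smooth strongly concave minimization problem for which DCA visits all the vertices without meeting a tie.

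\medskip
\noindent{\bf Mathematics Subject Classification (2020).} 90C26, 90C48, 52B05.

\medskip
\noindent{\bf Key Words.} DCA scheme, generalized polyhedral convex function, concave minimization, lower bound, period, polyhedral complex.
\end{quote}

\section{Introduction}

A \textit{generalized polyhedral convex set} in a locally convex space is cut out of a closed affine subspace by finitely many continuous linear inequalities. A function whose epigraph is such a set is called \textit{generalized polyhedral convex}. The calculus of these functions was developed by Luan, Yao, and Yen~\cite{LYY}. Each of them has only finitely many distinct nonempty subdifferentials, which we call its \textit{cells}.

This finiteness governs the \textit{DC algorithm} (DCA) for minimizing $g-h$ on a set $C$. Pham Dinh and Le Thi~\cite[Section~4]{PL} proposed fixing the choices of subgradients in polyhedral DC programming. Building on that idea, Huong, Huyen, and Yen~\cite[Theorems~5.4 and~5.5]{HHY} showed that the iterates become periodic from some index $\bar k$, with some period $p$, and that the objective value is then constant. It suffices that either $h$ or the pair $(g,C)$ be generalized polyhedral. Their proofs apply the pigeonhole principle to the $s$ cells of $h$ or of $(g+\delta_C)^*$, and so give $\bar k\leq s$ and $p\leq s$.

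The count ignores the geometry of the cells. One might expect convexity to force DCA to skip most of them, at least for favorable polyhedral data. For comparison, some three-dimensional polytopes with $v$ vertices have no simple edge path longer than $O(v^{\log_3 2})$~\cite{MM}, which limits every monotone edge-following method on them. We therefore \textit{prescribe} the polyhedral data and ask for the worst case over the remaining data.

The earlier lower bounds known to us are of other kinds. Those in~\cite{AKZ,GT} concern accuracy-dependent rates of DCA under smoothness or curvature assumptions. Exponentially long runs are known on specially built instances, such as the symmetric threshold networks of Goles and Olivos~\cite{GO}, whose updates can be read as DCA on a cube. Closest in spirit is the work of Bach, Disser, Huiberts, and Mosis~\cite{BDHM}. They construct a polytope on which the active-set method visits every vertex, under any pivot rule, while maximizing a convex quadratic function. Their objective is much simpler than ours, whereas our polytope is arbitrary. We know of no earlier determination of the possible periods.

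Let $v$ be the number of minimal cells, and let the \textit{rank} $d$ be the largest dimension of a cell modulo its lineality space. For $d\geq2$, we prove the following statements in both settings of~\cite{HHY}.
\begin{itemize}
\item If the polyhedral function is sublinear, suitable remaining data and selections give $s$ strict descent steps (Theorem~\ref{thm_faces}). This covers concave minimization on generalized polyhedra. There are also data giving $v-1$ such steps for all selections (Theorem~\ref{thm_vertices}).
\item If the cells contain lines, the possible periods are exactly $1,\dots,s$ (Theorem~\ref{thm_lines}). Sublinearity is not needed. The hypothesis on lines is automatic when $(g,C)$ is prescribed and $C\cap\dom g$ is infinite-dimensional.
\item If the cells contain no lines, the period is at most $s-v$. If they are simplices, all the periods $1,\dots,s-v$ occur (Theorem~\ref{thm_simplices}).
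\end{itemize}
The components that we construct may have about $s$ affine pieces. Thus the results concern bounds in terms of the polyhedral data alone, as in~\cite{HHY}, rather than the encoding length of the whole problem.

Section~\ref{sect_pre} fixes the notation and describes the cells. Long runs are built in Section~\ref{sect_runs}, and periods are studied in Section~\ref{sect_periods}. The last section records the cases left open.

\section{Preliminaries}\label{sect_pre}

Throughout, $X$ is a real locally convex Hausdorff space whose dual $X^*$ carries the weak$^*$ topology. We write $\ri$ for relative interior and $\aff$ for affine hull. Faces are nonempty, and a polyhedron is a face of itself. Standard facts on polyhedra can be found in~\cite{R,Z}.

\subsection{DCA with fixed selections}

Let $g,h$ be proper lower semicontinuous convex functions on $X$, and let $C$ be a closed convex set meeting $\dom g$. Consider the problem
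\begin{equation}\label{P}
{\rm Minimize}\ \; f(x):=g(x)-h(x),\quad x\in C,
\end{equation}
where $(+\infty)-(+\infty)=+\infty$. Put $g_C=g+\delta_C$, with $\delta_C$ the indicator function of $C$. Given selections $H$ of $\partial h$ and $G$ of $\partial g_C^*$, DCA starts at $x^0\in\dom g_C$ and sets
\[
\xi^k=H(x^k),\qquad x^{k+1}=G(\xi^k).
\]
Only runs defined for all $k$ are considered. The Fenchel--Young inequality yields
\begin{equation}\label{descent}
f(x^k)\geq h^*(\xi^k)-g_C^*(\xi^k)\geq f(x^{k+1}).
\end{equation}
The first inequality is an equality exactly when $x^k\in\partial g_C^*(\xi^k)$, and the second exactly when $\xi^k\in\partial h(x^{k+1})$.

We treat the two settings of~\cite{HHY} together.
\begin{itemize}
\item[\bf(A1)] A generalized polyhedral convex function $h$ is prescribed, and $(g,C)$ is free. Put $(Y,Z,\psi)=(X,X^*,h)$.
\item[\bf(A2)] Generalized polyhedral convex $g$ and $C$ are prescribed, and $h$ is free. Put $(Y,Z,\psi)=(X^*,X,g_C^*)$.
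\end{itemize}
In both cases $\psi$ is a proper generalized polyhedral convex function on $Y$~\cite[Theorems~3.7 and~4.12]{LYY}. Its \textit{cells} are the sets $\partial\psi(y)\subset Z$, $y\in\dom\psi$, and $s$ is their number. A \textit{rule} chooses a point $u(P)$ in each cell $P$. As in~\cite{HHY}, the selection of $\partial\psi$ must have the form $y\mapsto u(\partial\psi(y))$, while the other selection is arbitrary.

The point $x^{k+1}$ is determined by the cell used at step $k$. Hence $\{x^k\}$ is eventually periodic. Let $p$ be its least period, $\bar k$ the least index from which it is periodic, and $\kappa$ the number of indices $k$ with $f(x^{k+1})<f(x^k)$. Since $x^1,x^2,\dots$ take at most $s$ values, \eqref{descent} gives the quantitative form of~\cite[Theorems~5.4 and~5.5]{HHY}:
\begin{equation}\label{count}
\kappa\leq\bar k,\qquad \max\{\bar k,1\}+p\leq s+1.
\end{equation}
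A value of these quantities is \textit{attainable} if it occurs for some free component, rule, second selection, and starting point.

Our free components will be \textit{generated} by continuous convex functions $\varphi:Z\to\mathbb R$. This means that $g=\varphi^*$ and $C=X$ under (A1), and that $h=\varphi$ under (A2). In either case, the second selection is a selection of $\partial\varphi$.

\subsection{The complex of cells}

\begin{Lemma}\label{lem_red}
There exist a subspace $E\subset Y$ of finite dimension $d$, an affine subspace $A\subset Z$ containing $\dom\psi^*$, and a finite polyhedral complex $\mathcal K$ in $E^*$ such that:
\begin{itemize}
\item[\rm(a)] The restriction map $\pi:A\to E^*$ is onto, and the cells of $\psi$ are the sets $\pi^{-1}(Q)$, $Q\in\mathcal K$.
\item[\rm(b)] The members of $\mathcal K$ contain no lines. Their union $D$ is a $d$-dimensional convex polyhedron. The graph of vertices and bounded edges of $\mathcal K$ is connected.
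\item[\rm(c)] If $\dom\psi$ has nonempty interior, then $\pi$ is bijective. Otherwise, every fiber of $\pi$ contains a line.
\end{itemize}
\end{Lemma}
\begin{proof}
By~\cite[Theorem~3.2]{LYY}, $\psi$ is a finite maximum $\max_j[\langle y,\sigma_j\rangle+\beta_j]$ on its domain
\[
\{y\in L\mid \langle y,\theta_i\rangle\leq\alpha_i,\ i=1,\dots,m\},
\]
where $L$ is closed and affine. After absorbing the implicit equalities into $L$, we can choose $y_0\in L$ satisfying all the inequalities strictly. Put $L_0=L-y_0$. Let $N$ be the closed subspace of $L_0$ on which all $\theta_i$ and $\sigma_j-\sigma_1$ vanish, and write $L_0=E\oplus N$. Define
\[
A=\sigma_1+N^\perp,\qquad \psi_0(e)=\psi(y_0+e)\quad(e\in E).
\]
For $n\in N$ we have $\psi(y_0+e+n)=\psi_0(e)+\langle n,\sigma_1\rangle$. Therefore $\dom\psi^*\subset A$ and
\[
\partial\psi(y_0+e+n)=\pi^{-1}(\partial\psi_0(e)).
\]
The Hahn--Banach theorem in $Y/N$ shows that $\pi$ is onto. Its fibers are translates of $L_0^\perp$, which proves (c).

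The nonempty sets $\partial\psi_0(e)$ are the projections of the lower faces of the epigraph of $\psi_0^*$. They form a complex $\mathcal K$ subdividing $D=\dom\psi_0^*$, so (a) holds. The set $D$ is the convex hull of the $\sigma_j|_E$ plus the convex cone generated by the $\theta_i|_E$. It has dimension $d$ because $E\cap N=\{0\}$. As $\dom\psi_0$ has interior points, the epigraph of $\psi_0^*$ contains no line. Its graph of vertices and bounded edges is therefore connected, and this graph projects onto that of $\mathcal K$.
\end{proof}

We call $d$ the \textit{rank} of $\psi$ and denote by $v$ the number of vertices of $\mathcal K$. The members of $\mathcal K$ will also be called cells. Under (A1), the cells of $\psi$ contain lines exactly when $\dom h$ has empty interior. Under (A2), they do so whenever $C\cap\dom g$ is infinite-dimensional, because this set lies in $A$.

\section{Runs through All Vertices and All Faces}\label{sect_runs}

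In this section $\psi$ is sublinear, that is, it is the support function of $K=\partial\psi(0)$. Under (A2), this is the case when $g=0$, with $K=C$. The complex $\mathcal K$ then consists of all the faces of $D$. We say that $\eta\in E$ \textit{exposes} a face $F$ if $F$ is the set of maximizers of $\eta$ on $D$. In that case $\partial\psi(\eta)=\pi^{-1}(F)$.

Runs will be constructed backward in time. The first lemma converts a suitable list of faces into a run. Its interpolation step is the classical construction of Afriat numbers in revealed preference theory~\cite{A,V}, and the smoothing follows Chiappori and Rochet~\cite{CR}.

\begin{Lemma}\label{lem_interp}
Let $n\geq1$, let $F_1,\dots,F_n$ be faces of $D$, and let $z_1,\dots,z_{n+1}\in D$ satisfy $F_1=\{z_1\}$ and $z_k\in F_k$ for $k\leq n$. Suppose that $\eta_1$ exposes $F_1$, that $\eta_{k+1}$ exposes $F_k$ for $k\leq n$, and that
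\begin{equation}\label{order}
\langle\eta_k,z_k-z_l\rangle>0\qquad(1\leq k<l\leq n+1).
\end{equation}
Then there exist a continuous polyhedral convex generator $\varphi$ and a starting point with the following property. For every rule satisfying $\pi\big(u(\pi^{-1}(F_k))\big)=z_k$, $k\leq n$, and every second selection, DCA uses $F_n,\dots,F_1$ in this order, and $\kappa=\bar k=n$.

If $X$ is Euclidean and $K$ is bounded, then $\varphi$ can instead be taken $C^\infty$ and strongly convex, with Lipschitz gradient.
\end{Lemma}
\begin{proof}
We first find numbers $\gamma_k$ and vectors $w_k=\lambda_k\eta_k$, $\lambda_k>0$, such that
\begin{equation}\label{afriat}
\gamma_l>\gamma_k+\langle w_k,z_l-z_k\rangle\qquad(k\neq l).
\end{equation}
Proceed from $k=n+1$ down to $k=1$. Choose $\gamma_k$ larger than $\gamma_l+\langle w_l,z_k-z_l\rangle$ for all $l>k$. Then use~\eqref{order} to choose $\lambda_k$ so large that~\eqref{afriat} holds for all $l>k$. Put
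\[
\varphi(z)=\max_k\big[\gamma_k+\langle w_k,z\rangle-\langle w_k,z_k\rangle\big]\qquad(z\in Z).
\]
At each point of $\pi^{-1}(z_k)$, this function has value $\gamma_k$ and unique subgradient $w_k$.

Under (A2), start in $\pi^{-1}(z_{n+1})$. For $k\geq2$, a point over $z_k$ is followed by the point $u(\pi^{-1}(F_{k-1}))$ over $z_{k-1}$. The point reached over $z_1$ is fixed. Since $w_k$ exposes $F_{k-1}$, \eqref{afriat} gives $\gamma_{k-1}>\gamma_k$. Thus the first $n$ steps decrease $f$ strictly.

Under (A1), start at $w_{n+1}$. The iterates are $w_{n+1},w_n,\dots,w_1,w_1,\dots$, and $g(w_k)=\langle w_k,z_k\rangle-\gamma_k$. As $h(w_k)\geq\langle w_k,z_k\rangle$, we have $f(w_k)\leq-\gamma_k$. For $k\geq2$, it follows that
\[
f(w_k)=-\gamma_k-\langle w_k,z_{k-1}-z_k\rangle>-\gamma_{k-1}\geq f(w_{k-1}).
\]

For the last assertion, identify $D$ with $K$ and consider
\[
z\mapsto\max_k\Big[\gamma_k-\tfrac\mu2\|z_k\|^2+\langle w_k-\mu z_k,z-z_k\rangle\Big].
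\]
For small $\mu>0$, only the $k$th piece is active near $z_k$, by~\eqref{afriat}. Convolve this function with a nonnegative even mollifier of small support, and add $\frac\mu2\|z\|^2$. The result has the required regularity, with value $\gamma_k$ and gradient $w_k$ at $z_k$. Nothing else about $\varphi$ was used above.
\end{proof}

We begin with a bound that no choice of selections can avoid.

\begin{Theorem}\label{thm_vertices}
Under {\rm(A1)} or {\rm(A2)}, let $\psi$ be sublinear and $v\geq2$. There exist a free component and a starting point for which $\kappa=v-1$, whatever the selections are.

In particular, let $C$ be a polytope of positive dimension in a Euclidean space, and let $g=0$. There is a strongly convex $C^\infty$ function $h$ for which DCA, started at a suitable vertex, visits all the vertices of $C$ with strictly decreasing values. Every subproblem in this run has a unique solution.
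\end{Theorem}
\begin{proof}
Choose any vertex $z_1$ of $D$. Suppose that $z_1,\dots,z_k$ have been chosen and $k<v$. The functionals exposing $\{z_k\}$ form a nonempty open subset of $E$, so one of them, $\eta_{k+1}$, takes distinct values at the vertices. Let $z_{k+1}$ maximize $\eta_{k+1}$ among the vertices not yet chosen. With $\eta_1=\eta_2$, condition~\eqref{order} holds for $n=v-1$. Apply Lemma~\ref{lem_interp} with $F_k=\{z_k\}$. Its condition on the rule is automatic.
\end{proof}

Consecutive vertices of this run need not be adjacent, which is why the theorem also holds for the polytopes of~\cite{MM}. For faces of higher dimension the exposing functionals no longer form an open set, and the greedy choice may end in a tie. We overcome this by placing the selected points at different scales near the vertices.

\begin{Theorem}\label{thm_faces}
Under {\rm(A1)} or {\rm(A2)}, let $\psi$ be sublinear of rank $d\geq2$. Then the largest attainable values of $\kappa$ and $\bar k$ both equal $s$. They are attained by a run that uses every cell. If $X$ is Euclidean and $K$ is bounded, the free component can be taken $C^\infty$ and strongly convex.
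\end{Theorem}
\begin{proof}
The upper bound is~\eqref{count}. For each face $F$ of $D$, fix $c_F\in\ri F$ and a functional $\eta_F$ exposing $F$. The affine function
\[
\rho_F(z)=\max_{z'\in D}\langle\eta_F,z'\rangle-\langle\eta_F,z\rangle
\]
is nonnegative on $D$ and vanishes there exactly on $F$. In particular, $\rho_F(c_Q)>0$ whenever the face $Q$ is not contained in $F$.

\smallskip
\textit{Ordering the faces.} We enumerate the vertices as $a_1,\dots,a_v$. The block $B_i$ will consist of the faces that contain $a_i$ and have no vertex outside $\{a_1,\dots,a_i\}$. Every face has a vertex, so the blocks partition $\mathcal K$.

Choose $a_1$ arbitrarily and list $B_1$ by nondecreasing dimension. For $i\geq2$, let $F$ be the last face listed in $B_{i-1}$, and let $a_i$ minimize $\rho_F$ among the remaining vertices. Since $a_i\notin F$, there is an edge $e_i$ leaving $a_i$ along which $\rho_F$ decreases strictly. This edge is bounded because $\rho_F\geq0$. By the choice of $a_i$, its other end was chosen earlier. Hence $e_i\in B_i$. List $e_i$ first, and then the rest of $B_i$ by nondecreasing dimension. Thus $\{a_i\}$ comes directly after $e_i$.

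Concatenating the blocks gives $F_1,\dots,F_s$. Here $F_1=\{a_1\}$, and $F_s=D$ because $d\geq2$. Append a second copy $F_{s+1}=D$ to the last block.

\smallskip
\textit{Choosing the points.} For $0<\varepsilon<1$ and $F_l\in B_i$, put
\[
z_l=a_i+\varepsilon^{n_l}(c_{F_l}-a_i)\in\ri F_l,\qquad
n_l=\begin{cases}i&\text{if }i\geq2\text{ and }F_l=e_i,\\ v+s+2-l&\text{otherwise.}\end{cases}
\]
The exponents of the second kind exceed $v$ and decrease with $l$.

\smallskip
{\sc Claim.} \textit{For small $\varepsilon$, we have $\rho_{F_k}(z_{k+1})<\rho_{F_k}(z_l)$ whenever $k\geq1$ and $k+1<l\leq s+1$.}

\smallskip
Write $\rho=\rho_{F_k}$, and let $F_k\in B_i$ and $F_l\in B_j$.

Suppose first that $F_{k+1}\in B_i$. As $\rho(a_i)=0$, we have $\rho(z_{k+1})=O(\varepsilon^{n_{k+1}})$. If $j>i$, then $\rho(z_l)\to\rho(a_j)>0$, which suffices. If $j=i$, then $F_l\not\subset F_k$. Indeed, when $F_k=e_i$, its only proper face in $B_i$ is $F_{k+1}$. Otherwise, $F_l$ is a different face of at least the same dimension. Hence $\rho(z_l)$ is a fixed positive multiple of $\varepsilon^{n_l}$. Since $n_l<n_{k+1}$, the inequality follows.

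In the remaining case, $F_{k+1}=e_{i+1}$. Then $\rho(z_{k+1})=\rho(a_{i+1})-\beta\varepsilon^{i+1}$ for some $\beta>0$. On the other hand, $n_l\geq i+2$, and $\rho(a_j)\geq\rho(a_{i+1})$ by the choice of $a_{i+1}$. Thus $\rho(z_l)\geq\rho(a_{i+1})-O(\varepsilon^{i+2})$. The claim is proved.

\smallskip
Put $\eta_1=\eta_{F_1}$ and $\eta_{k+1}=\eta_{F_k}$. The claim gives~\eqref{order} for $k\geq2$. For $k=1$, it holds because $z_l\neq a_1$ when $l>1$. The faces $F_1,\dots,F_s$ are distinct, so there is a rule as required in Lemma~\ref{lem_interp}. That lemma, with $n=s$, gives the run. For the last assertion under (A1), note that the conjugate of a strongly convex $C^\infty$ function with Lipschitz gradient has the same properties.
\end{proof}

\begin{Example}
For $h=\|\cdot\|_1$ on $\mathbb R^n$, $n\geq2$, the worst case under (A1) is exactly $3^n$ descent steps, and no rule can guarantee fewer than $2^n-1$. On the polytope of doubly stochastic matrices of order $n$, DCA for a smooth strongly concave objective can visit all $n!$ permutation matrices.
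\end{Example}

\section{Attainable Periods}\label{sect_periods}

We now drop the sublinearity assumption. The attainable periods depend only on how the cells intersect.

\begin{Definition}
A \textit{tour} of length $p\geq1$ consists of distinct cells $P_0,\dots,P_{p-1}$ of $\psi$ and distinct points $z_k\in P_k\cap P_{k+1}$, called \textit{corners}. Indices are read modulo $p$.
\end{Definition}

\begin{Proposition}\label{prop_tour}
Under {\rm(A1)} or {\rm(A2)}, a period $p$ is attainable if and only if there is a tour of length $p$. It is then attained with $\bar k=0$ and a polyhedral generator.
\end{Proposition}
\begin{proof}
Along the periodic part of a run, both inequalities in~\eqref{descent} are equalities. Put $(P_k,z_k)=(\partial h(x^k),\xi^k)$ under (A1), and $(P_k,z_k)=(\partial g_C^*(\xi^k),x^{k+1})$ under (A2). The equality conditions give $z_k\in P_k\cap P_{k+1}$. The cell $P_k$ determines $z_k$, which determines $x^{k+1}$. Hence the cells, and also the corners, are distinct over one least period.

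Conversely, given a tour, choose $y_k$ with $\partial\psi(y_k)=P_k$ and put
\begin{equation}\label{gen}
\varphi(z)=\max_k\big[\langle y_k,z\rangle-\psi(y_k)\big].
\end{equation}
Every piece is at most $\psi^*$, and the $k$th piece equals $\psi^*$ on $P_k$. So $y_k\in\partial\varphi(z)$ for all $z\in P_k$. Take a rule with $u(P_k)=z_k$ and a selection of $\partial\varphi$ sending $z_k$ to $y_{k+1}$. These prescriptions are consistent by distinctness. DCA cycles through the points $y_k$ under (A1), and through the points $z_k$ under (A2).
\end{proof}

Tours are related to the cyclic listings of faces studied by Behrooznia et al.~\cite{BBM}, where consecutive faces must form a cover relation in the face lattice of a polytope. Our adjacency condition is different, and we need every length as well as unbounded complexes.

The main tool is the following decomposition of the edges. Its proof adapts the line shelling idea of Bruggesser and Mani~\cite{BM}.

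\begin{Lemma}\label{lem_ears}
If $d\geq2$, each bounded edge of $\mathcal K$ can be assigned to a two-dimensional cell containing it so that the edges assigned to any one cell, if there are any, form a path or a cycle.
\end{Lemma}
\begin{proof}
Consider vector fields $V(z)=b+\tau z$ on $E^*$, where $\tau\in\mathbb R$. Say that a cell $Q$ \textit{flows into} a cell $R$ if, for each $z\in\ri Q$, we have $z+\varepsilon V(z)\in\ri R$ for all small $\varepsilon>0$. A cell flows into at most one cell.

Suppose that $V$ is tangent to $\aff R$. Describe $R$ within $\aff R$ by affine inequalities $\ell_j\geq0$, one for each facet $R_j$. Since $V(z)-V(z')=\tau(z-z')$, the derivative of $\ell_j$ along $V$ has a constant value $\mu_j$ on $R_j$. Thus, for a face $Q$ of $R$,
\begin{equation}\label{flow}
Q\text{ flows into }R\quad\Longleftrightarrow\quad \mu_j>0\text{ for all }R_j\supset Q.
\end{equation}

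{\sc Claim.} \textit{Let $\dim R\geq2$, let $V$ be tangent to $\aff R$, and suppose that $\tau\geq0$ or that $R$ is bounded. Each edge flowing into $R$ can be assigned to a two-dimensional face of $R$ that contains it and flows into $R$, so that the edges assigned to any one face have connected union.}

\smallskip
We use induction on $\dim R$. If $\dim R=2$, assign all these edges to $R$. When $\tau=0$, there are none if $b=0$, and otherwise they form the lower boundary of $R$ with $b$ regarded as pointing upward. When $\tau\neq0$, write $V(z)=\tau(z-o)$ with $o\in\aff R$. If $\tau>0$, they are the edges visible from $o$, that is, those with $\ell_j(o)<0$. These are consecutive. If $\tau<0$, they are the edges of a bounded polygon left after removing the consecutive edges with $\ell_j(o)\leq0$. In each case the union is connected, possibly empty.

Let $\dim R\geq3$. Choose $c\in\ri R$ and normalize $\ell_j(c)=1$. No two of the $\ell_j$ are proportional, so a generic choice of $c$ makes the positive numbers $\mu_j$ distinct. For $\mu_j>0$, put
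\[
V_j(z)=V(z)+\mu_j(z-c).
\]
The derivative of $\ell_i$ along $V_j$ equals $\mu_i-\mu_j$ on $R_i$. Hence $V_j$ is tangent to $\aff R_j$. Moreover, a face $Q\subset R_j$ flows into $R_j$ under $V_j$ exactly when $\mu_i>\mu_j$ for all other facets $R_i\supset Q$. By~\eqref{flow}, these families partition the proper faces flowing into $R$ under $V$. The scalar coefficient of $V_j$ is $\tau+\mu_j$, so the induction hypothesis applies to each pair $(R_j,V_j)$. Combining the assignments proves the claim.

\smallskip
If $D$ is bounded, take $V(z)=o-z$, where $o\in D$ lies on no line spanned by an edge of $\mathcal K$. Otherwise take $V\equiv b$, a nonzero recession direction of $D$. In both cases, $z+\varepsilon V(z)\in D$ for $z\in D$ and $0\leq\varepsilon\leq1$.

Given an edge $e$ and $z\in\ri e$, the points $z+\varepsilon V(z)$ lie in the relative interior of a single cell $R\supset e$ for small $\varepsilon>0$. Then $V$ is tangent to $\aff R$, and $e$ flows into $R$ by~\eqref{flow}. Apply the claim to all cells $R$ of dimension at least two to which $V$ is tangent. Different cells $R$ use different two-dimensional faces. The only edges left unassigned are those parallel to $b$ in the unbounded case.

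Assign each such bounded edge to any two-dimensional cell $F$ containing it. This $F$ flows into itself, so the claim assigned to it precisely its lower boundary. A bounded vertical edge of $F$ meets that boundary at its lower end, so connectedness is preserved. Finally, discard all unbounded edges. They can occur only at the two ends of the boundary of a two-dimensional cell, so connectedness is preserved again.
\end{proof}

To pass from edges to all cells, we use the device of inserting items along a closed trail, due to Harary and Nash-Williams~\cite{HN}.

\begin{Theorem}\label{thm_lines}
Under {\rm(A1)} or {\rm(A2)}, suppose that $d\geq2$ and that the cells of $\psi$ contain lines. Then the attainable periods are exactly $1,2,\dots,s$.
\end{Theorem}
\begin{proof}
No larger period is possible, by~\eqref{count}. Two intersecting cells of $\psi$ share a line, so corners can always be chosen distinct. By Proposition~\ref{prop_tour}, it suffices to find, for each $p\leq s$, a cyclic list of $p$ distinct members of $\mathcal K$ in which consecutive members meet.

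Let $\mathcal E_F$ be the set of edges assigned to $F$ in Lemma~\ref{lem_ears}. Starting from one vertex, we grow connected graphs $\Gamma_0,\Gamma_1,\dots$ by adding one bounded edge at a time. If some $\mathcal E_F$ is partly but not completely included, add an edge of $\mathcal E_F$ adjacent to its included part. Otherwise add any new edge meeting the current graph. By Lemma~\ref{lem_red}(b), the process ends with all vertices and bounded edges. At each stage, the included part of every $\mathcal E_F$ is empty, a path, or a cycle.

Let $\mathcal S_i$ be the family of cells containing a vertex of $\Gamma_i$. Label each edge of $\Gamma_i$ by itself. Whenever the included part of $\mathcal E_F$ is a path, join its ends by an extra edge labeled $F$. The resulting multigraph is connected and is an edge-disjoint union of cycles. It therefore has an Euler circuit. Let $t_i$ be the length of this circuit, with $t_0=0$.

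The labels along the circuit are distinct cells, and consecutive labels share a vertex. Any unused member of $\mathcal S_i$ can be inserted at a visit to one of its vertices, and several can be inserted at the same visit. Hence every positive length between $t_i$ and $|\mathcal S_i|$ occurs.

Every edge of $\Gamma_{i+1}$ contains a vertex of $\Gamma_i$, and every extra label at stage $i+1$ contains such an edge. Thus $t_{i+1}\leq|\mathcal S_i|$, and the intervals of lengths leave no gap. At the last stage $\mathcal S_i=\mathcal K$, because every cell has a vertex.
\end{proof}

\begin{Remark}
The rank assumption cannot be dropped. If $d=1$, then $\mathcal K$ subdivides an interval. A cycle in its intersection graph consists of two adjacent edges and their common vertex. Hence $p\leq3$, however large $s$ is.
\end{Remark}

For concave minimization, the pigeonhole inequality is the only constraint on the pair $(\bar k,p)$.

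\begin{Corollary}\label{cor_pairs}
Under {\rm(A2)}, let $g=0$ and $d\geq2$, and suppose that $C$ contains a line. A pair of integers $\bar k\geq0$, $p\geq1$ is attainable if and only if $\max\{\bar k,1\}+p\leq s+1$.
\end{Corollary}
\begin{proof}
Only sufficiency for $\bar k\geq1$ remains to be shown. Put $n=\bar k+p-1\leq s$. From a tour of length $s$, take consecutive cells $P_0,\dots,P_{n-1}$ ending with $P_{n-1}=C$. Choose distinct points
\[
x^0\in P_0,\qquad x^k\in P_{k-1}\cap P_k\quad(0<k<n),\qquad x^n\in P_{\bar k-1}\subset P_{n-1}.
\]
Let $h$ be given by~\eqref{gen}. Set $H(x^k)=y_k$ and $u(P_k)=x^{k+1}$ for $k<n$, and set $H(x^n)=y_{\bar k-1}$. The run passes through $x^0,\dots,x^n$ and then returns to $x^{\bar k}$.
\end{proof}

When the cells contain no lines, a vertex can serve as a corner only once. This improves the bound~\eqref{count}.

\begin{Theorem}\label{thm_simplices}
Under {\rm(A1)} or {\rm(A2)}, suppose that $d\geq2$ and that the cells of $\psi$ contain no lines. Then $p\leq s-v$. If all the cells are simplices, the attainable periods are exactly $1,2,\dots,s-v$.
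\end{Theorem}
\begin{proof}
Identify the cells with the members of $\mathcal K$. In a tour of length at least two, every cell contains two distinct corners, so none is a vertex. As $s-v\geq1$, the upper bound follows.

Now let all the cells be simplices. Then $\mathcal K$ is a regular triangulation of the polytope $D$, and so it is shellable (see~\cite{BM} and~\cite[Lecture~8]{Z}). That is, its $d$-simplices can be ordered so that the new faces of each simplex after the first are exactly those containing a certain nonempty face of it.

We add all cells of positive dimension to a tour, one at a time. New corners are chosen distinct from the other corners, and they are not vertices unless stated. An unused cell $Q$ of positive dimension can be inserted between consecutive cells $P,P'$ in two situations.
\begin{itemize}
\item[(I)] $Q\supset P'$. Keep the old corner between $P$ and $Q$, and choose a new one in $P'$.
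\item[(II)] $Q\subset P$, and $Q\cap P'$ either has positive dimension or is a vertex not used as a corner. Replace the old corner by one in $Q$ and one in $Q\cap P'$. The latter is that vertex if necessary.
\end{itemize}
Begin with a triangle $T$ in the first simplex, whose edges are $e_1,e_2,e_3$ in counterclockwise order. Move (II) gives the tours $(T)$, $(T,e_3)$, $(T,e_2,e_3)$, and $(T,e_1,e_2,e_3)$. In the last tour, move the corner preceding $e_1$ to the initial vertex of $e_1$.

\smallskip
{\sc Case 1:} $d=2$. The triangles added so far form a disk. We maintain the property that each counterclockwise boundary edge is preceded in the tour by its initial vertex as a corner. The next triangle $T$ meets the disk along a path of one or two boundary edges. Let this path start at $w$ with the edge $e$. In the new boundary it is replaced either by one edge $e'$, or by two edges $e',e''$ meeting at a new vertex $w'$. Replace the portion $w,e$ of the tour successively by
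\[
w,T,*,e;\qquad w,e',*,T,*,e;\qquad w,e',w',e'',*,T,*,e,
\]
where the stars denote new corners. The last replacement is made only if $e''$ exists. Each replacement adds one cell, and the boundary property is restored at the end.

\smallskip
{\sc Case 2:} $d\geq3$. Build the first simplex from the initial triangle by adding one vertex at a time, and then follow the shelling. Each stage adds a simplex $T$ of dimension at least three with a unique minimal new face $R$. It is enough to insert the new edges, since every other new cell of positive dimension can then be inserted by (I). If $\dim R\geq2$, there are no new edges.

If $R$ is an edge, choose a triangle $T'$ with $R\subset T'\subset T$. By (I), insert $T'$ before one of its old edges, and insert $T$ before $T'$. Then insert $R$ between $T$ and $T'$ by (II).

If $R=\{a\}$, let $b_1,\dots,b_m$, $m\geq3$, be the other vertices of $T$. By (I), insert the triangle $ab_mb_1$ before the old edge $b_mb_1$, and insert $T$ before this triangle. Then use (II) to insert the cells
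\[
ab_m,\quad ab_{m-1}b_m,\quad ab_{m-1},\quad\dots,\quad ab_2b_3,\quad ab_2,\quad ab_1
\]
in this order, each directly after $T$. Only the last insertion needs a vertex as a corner, namely the new vertex $a$.

\smallskip
In both cases we obtain tours of all lengths up to $s-v$. Proposition~\ref{prop_tour} completes the proof.
\end{proof}

\begin{Example}
Let $h:X\to\mathbb R$ be the maximum of $q\geq3$ continuous affine functions. At most $2^q-q-1$ of its cells are not singletons, so $p\leq2^q-q-1$ under (A1). If the slopes are affinely independent, every period up to this number occurs. For $g=h=\max\{x_1,x_2,x_3\}$ and $C=\mathbb R^3$, the largest period, four, is realized by
\[
(0,0,0)\to(1,1,0)\to(0,1,1)\to(1,0,1)\to(0,0,0),
\]
with subgradients $(1,0,0)$, $(0,1,0)$, $(0,0,1)$, and $(\frac12,0,\frac12)$.
\end{Example}

\section{Conclusions}

In rank at least two, the counting argument behind the cycling theorems of~\cite{HHY} is exact for each member of two large classes of polyhedral data. It gives the largest number of descent steps whenever $\psi$ is sublinear, and it gives the full set of periods whenever the cells contain lines. For simplicial cells, the bound on the period improves by exactly the number of vertices. We have not determined the largest number of descent steps for a general nonsublinear $\psi$. For nonsimplicial cells without lines, Proposition~\ref{prop_tour} characterizes the periods, but we have no formula for the largest one.

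\begin{thebibliography}{99}
\bibitem{AKZ} Abbaszadehpeivasti, H., de Klerk, E., Zamani, M.: On the rate of convergence of the difference-of-convex algorithm (DCA). arXiv:2109.13566

\bibitem{A} Afriat, S.N.: The construction of utility functions from expenditure data. Internat. Econom. Rev. \textbf{8}, 67--77 (1967)

\bibitem{BDHM} Bach, E., Disser, Y., Huiberts, S., Mosis, N.: An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648

\bibitem{BBM} Behrooznia, N., Brenner, S., Merino, A., M\"utze, T., Rieck, C., Verciani, F.: Listing faces of polytopes. arXiv:2412.02584

\bibitem{BM} Bruggesser, H., Mani, P.: Shellable decompositions of cells and spheres. Math. Scand. \textbf{29}, 197--205 (1971)

\bibitem{CR} Chiappori, P.-A., Rochet, J.-C.: Revealed preferences and differentiable demand. Econometrica \textbf{55}, 687--691 (1987)

\bibitem{GO} Goles, E., Olivos, J.: The convergence of symmetric threshold automata. Inform. Control \textbf{51}, 98--104 (1981)

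\bibitem{GT} Gratton, S., Toint, Ph.L.: Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970

\bibitem{HN} Harary, F., Nash-Williams, C.St.J.A.: On Eulerian and Hamiltonian graphs and line graphs. Canad. Math. Bull. \textbf{8}, 701--709 (1965)

\bibitem{HHY} Huong, V.T., Huyen, D.T.K., Yen, N.D.: Generalized polyhedral DC optimization problems. arXiv:2411.19272

\bibitem{LYY} Luan, N.N., Yao, J.-C., Yen, N.D.: On some generalized polyhedral convex constructions. Numer. Funct. Anal. Optim. \textbf{39}, 537--570 (2018)

\bibitem{MM} Moon, J.W., Moser, L.: Simple paths on polyhedra. Pacific J. Math. \textbf{13}, 629--631 (1963)

\bibitem{PL} Pham Dinh, T., Le Thi, H.A.: Convex analysis approach to D.C. programming: Theory, algorithms and applications. Acta Math. Vietnam. \textbf{22}, 289--355 (1997)

\bibitem{R} Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

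\bibitem{V} Varian, H.R.: The nonparametric approach to demand analysis. Econometrica \textbf{50}, 945--973 (1982)

\bibitem{Z} Ziegler, G.M.: Lectures on Polytopes. Springer, New York (1995)
\end{thebibliography}
\end{document}
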